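# Learnability of Threshold and ReLU Networks with Numerical Similarity Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Blum and Carbonell introduced queries that report how many terms of a target DNF two sample points both satisfy. They asked whether such a kernel, available only during training, can be turned into a hypothesis over the raw features. We show that it can, for targets far beyond DNF.

Consider any feed-forward network of threshold and ReLU units, of any depth, whose weights and inputs have polynomial bit length. Suppose the learner may ask for the exact inner product of the vectors of all hidden activations on two sample points. We prove that the network is then PAC learnable in polynomial time under every distribution. The hypothesis is improper and makes no queries. In particular, an intersection of polynomially many halfspaces is learnable from counts of commonly violated constraints. The result holds for every integer kernel of polynomial rank and bit length whose feature space contains the hidden units, whatever else it contains.

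Recovering the units from the kernel is NP-hard, and our learner does not attempt it. It predicts with a sequence of semidefinite programs, learns their objectives by the ellipsoid method, and rounds their solutions by lattice reduction. For constant-depth threshold networks with polynomial weights, we give a second algorithm. It allows kernels of unbounded rank, and needs the units to be represented only with polynomial norm and inverse-polynomial accuracy.

**Keywords:** PAC Learnability, Similarity Queries, Intersections of Halfspaces, Neural Networks, Kernels

## 1. INTRODUCTION

Suppose a manufacturer wants to automate the inspection of parts. A part is rejected when its measurements break at least one of many engineering rules, each a linear inequality. Inspectors can label past parts as accepted or rejected. The target is then an intersection of halfspaces, and the obstacle to learning it is the credit assignment problem [Bau90]: a rejection does not say which rule caused it. Now suppose an inspector, shown two rejected parts, can say how many rules they both break. No rule is ever named. Is this enough?

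The same question arises when the expert is a neural network. Its owner might release inner products between the network's internal representations of training examples, while withholding the weights and the individual activations. A student must then learn to predict without further access to the teacher.

Yang, Blum and Carbonell [YBC13] introduced these *numerical similarity queries* for DNF formulas. They learned all DNF under the uniform distribution and several subclasses under general distributions. They left open whether all DNF can be learned under general distributions. They also pointed to a broader question: when can a kernel that disappears after training be converted into a good hypothesis over the base features?

We give a general sufficient condition. It is enough that the kernel have polynomial rank and that each unit of the target network be a linear function of the kernel's features. The learner need not know these linear functions, the wiring of the network, or the distribution.

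### 1.1 Model

**Networks.** Inputs come from a set $X\subseteq\mathbb Z^n$, such as $\{0,1\}^n$. A *network* is a sequence of *units* $\phi_1,\dots,\phi_t:X\to\mathbb Z$. Unit $j$ has two *forms* $a_j,b_j$. These are affine functions, with integer coefficients, of $x,\phi_1(x),\dots,\phi_{j-1}(x)$. Each unit is one of

$$\phi_j=I[a_j>0]\ \ (\text{threshold}),\qquad \phi_j=\max(a_j,b_j)\ \ (\text{max}),\qquad \phi_j=a_jb_j\ \ (\text{product}).$$

A max unit is a ReLU if $b_j=0$, and is linear if $a_j=b_j$. Some units are *outputs* and the rest are *hidden*. The label $f(x)$ is the vector of output values.

The network has *bit length* $L$ if all input coordinates, all coefficients, and all values of forms and units on $X$ have absolute value at most $2^L$. Without product units, $L$ is polynomial in $n$, $t$ and the bit length of the inputs and weights.

**Kernels.** A kernel is a function $K(x,y)=\langle\psi(x),\psi(y)\rangle$, where the feature map $\psi$ is unknown. It has *rank* at most $k$ if $\psi$ maps into $\mathbb R^k$. We say that $K$ *exposes* the network if every unit is a real affine function of $(x,f(x),\psi(x))$. The basic example is the *activation kernel*

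$$K(x,y)=\sum_{j\text{ hidden}}\phi_j(x)\phi_j(y),$$

which has rank at most $t$. When the hidden units are the terms of a DNF, this is the numerical query of [YBC13].

**Learning.** The learner knows upper bounds on $n,t,k,L$. It receives labeled examples from an arbitrary distribution $D$, and may ask for $K(x,y)$ whenever $x$ and $y$ are in its sample. As in [YBC13], $x=y$ is allowed and membership queries are not. With probability at least $1-\delta$, the learner must output a hypothesis $h$ with $P_{x\sim D}(h(x)\ne f(x))\le\epsilon$. The hypothesis must be computable in polynomial time from $x$ alone.

Our algorithms are online. They predict $f(x)$ from $x$, and they make queries and change their hypothesis only after a mistake. An algorithm of this kind with at most $m$ mistakes gives a PAC learner [Ang88]: run it on random examples until one hypothesis survives $\lceil\epsilon^{-1}\ln((m+1)/\delta)\rceil$ of them in a row.

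### 1.2 Related Work

**Halfspaces and circuits.** From labeled examples alone, intersections of polynomially many halfspaces are hard to learn under lattice assumptions, even with polynomial weights [KS09]. For two halfspaces, subexponential time was reached only recently [APS26]. Membership queries at arbitrary points of $\mathbb R^n$ help for intersections of halfspaces [KP98]. Under cryptographic assumptions, membership queries do not make constant-depth threshold circuits learnable [AK95].

**Similarity queries.** Under general distributions, [YBC13] properly learn from numerical queries the DNF with $O(\log n)$ terms, with $O(\log n)$ relevant variables, or with $O(1)$ terms satisfied by each example. Their method needs the hidden layer to take only polynomially many values. In our setting it may take exponentially many.

**Information available only in training.** Learning is much easier when each intermediate value is supplied under its own name, since the units can then be fitted separately [RS88, JVB+25]. Our setting is a form of learning with privileged information [VV09] in which those values arrive mixed by an unknown linear map. Matching a teacher's pairwise similarities is also used as a distillation heuristic [TM19].

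The closest theoretical work we know is that of Boix-Adserà [Boi24], whose linear representation hypothesis is essentially our notion of exposure. He uses it to extract decision trees, in polynomial time under the uniform distribution and in time exponential in the depth under general distributions. He suggests looking at richer classes. His output is itself a tree, whereas our hypotheses are improper.

**Recovering hidden units.** Two-layer ReLU networks with an output layer of full column rank can be recovered under Gaussian inputs [BJW19] or symmetric inputs [GKLW19], given nondegeneracy conditions. Kueng and Tropp [KT21] recover binary factors of a Gram matrix when their pairwise products are linearly independent. We make none of these assumptions, and obtain prediction rather than recovery.

**Techniques.** We combine several known tools.

- Our semidefinite relaxation is a theta body [GPT10], built from sample points as in [CP17]. Quadratic descriptions of a known ReLU network are used for verification in [RSL18].
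- Learning by cutting planes appears in [MT94] for halfspaces and in [GGK+21] for objective functions. The test that cuts only when an ellipsoid is wide appears in [CLP16].
- Reducing a lattice in the norm of an ellipsoid is due to Lenstra [Len83].
- Section 5 uses a form of the structured perceptron [Col02].

### 1.3 Our Results

Our main result, Theorem 4.1, is that every network exposed by an exactly known integer kernel is PAC learnable under every distribution. The time is polynomial in $n$, $t$, the rank, the bit length, $1/\epsilon$ and $\log(1/\delta)$. The number of similarity queries does not depend on $\epsilon$.

With the activation kernel, this gives polynomial-time, distribution-free, improper learners for:

- unions and intersections of polynomially many halfspaces;
- threshold circuits of any depth and any weights on Boolean inputs;
- ReLU networks of any depth with fixed-point weights and inputs.

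To our knowledge, none of these was known. The first class contains DNF, so the second open question of [YBC13] has a positive answer. We also learn the activation kernel itself. A further consequence needs no queries at all: noiseless two-layer ReLU networks with integer weights and an output layer of full column rank are learnable under every distribution on integer inputs of bounded bit length.

These results use exact values, and the polynomials have high degree. Theorem 5.1 removes the assumptions of exact representation and bounded rank, for threshold networks of constant depth and polynomial weight.

## 2. HARDNESS RESULTS

The obvious plan is to factor the kernel matrix into unit values and then fit each unit by linear programming. The first step is intractable already for one hidden layer. The following is a variant of Chvátal's theorem on intersection patterns [Chv80].

THEOREM 2.1. *Given $t$, a set of points, and the matrix on those points of the activation kernel of a union of $t$ halfspaces, it is NP-hard to find the values of $t$ Boolean units that produce the same matrix.*

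PROOF. It is NP-complete to decide whether the edges of a graph can be partitioned into triangles [Hol81]. Take a graph on $\{1,\dots,n\}$ with $3t$ edges and even degrees. Use the standard basis vectors as the points, one for each vertex. Let $G$ be the adjacency matrix with diagonal entries $G_{vv}=\deg(v)/2$. If a partition exists, then the halfspaces $x_u+x_v+x_w>0$, one for each triangle $uvw$, have kernel matrix $G$.

Conversely, suppose $t$ Boolean units produce $G$, and let $S_j$ be the set of vertices on which unit $j$ fires. The trace of $G$ gives $\sum_j|S_j|=3t$, and the sum of its entries gives $\sum_j|S_j|^2=9t$. Hence $\sum_j(|S_j|-3)^2=0$. Each edge lies in exactly one $S_j$ and each non-edge lies in none, so the $S_j$ form a triangle partition. A polynomial-time factoring algorithm, followed by a check of its answer, would therefore decide whether a partition exists. □

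Two other limits explain our assumptions. First, it is not enough for the kernel to represent the label. The kernel $f(x)f(y)$ does so perfectly and carries no information beyond the labels. Second, [YBC13, Theorems 2.1 and 2.2] show that DNF is as hard to learn with the queries as without them if the count is reported only as zero or nonzero, or only up to an adversarial factor $1\pm1/\mathrm{poly}(n)$.

## 3. A USEFUL SUBROUTINE: LEARNING FROM MIXED UNIT VALUES

In this section there is no kernel. After a mistake, the learner sees a vector in which the unit values are linearly mixed, possibly with unrelated features.

THEOREM 3.1. *Fix a network with $t$ units and bit length $L$, and a set $X'\subseteq X$. Let $u:X'\to\mathbb Z^r$ have the form $u(x)=(1,x,f(x),z(x))$, with entries of absolute value at most $2^L$. Suppose each unit is a real linear function of $u$ on $X'$.*

*There is a deterministic online learner that is shown $u(x)$ after each mistake and makes $\mathrm{poly}(r,t,L)$ mistakes on any sequence from $X'$. Each update, and each prediction on a point of $X$, takes time $\mathrm{poly}(r,t,L)$.*

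The idea is as follows. Once the earlier units are known, a quadratic equation confines the next unit to at most two values. For a ReLU the equation is $\phi(\phi-a)=0$. The learner does not know this equation, but it can impose every quadratic equation that holds on its past examples. A semidefinite relaxation then confines the unit to the interval between its two values, and a fixed linear objective selects the correct endpoint.

The learner keeps an ellipsoid of candidate objectives. We show that two correct objectives differ by a large multiple of the unit itself, so the ellipsoid always stays long in that direction. On each example, either the ellipsoid can be cut, or all of its long directions are predicted accurately. Lattice reduction turns these accurate predictions into exact ones, so errors do not accumulate from unit to unit.

### 3.1 Preliminaries

Let $e$ be the coordinate vector for the constant entry of $u$, and $e_i$ the coordinate vector for $x_i$. Set

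$$H=(r+t)(r2^L)^{r+1},\qquad s=r^2+1,\qquad M=10sH2^r,\qquad \Lambda=(6H^3M)^4 .$$

These numbers have polynomial bit length.

For the analysis, fix vectors $c_j$ with $\phi_j=c_j^\top u$ on $X'$. For an output unit, take its coordinate vector. For any other unit, choose a maximal linearly independent set of coordinates of $u$, and equally many points on which they form a nonsingular matrix. By Cramer's rule, the entries of $c_j$ can be taken to be ratios of integers of absolute value at most $(r2^L)^r$, with a common denominator. Thus $\|c_j\|\le r(r2^L)^r$, and $q_jc_j$ is integral for some integer $1\le q_j\le H$.

For a form $a$, let $c_a$ be the corresponding combination of $e$, the $e_i$ and the earlier $c_j$, so that $a=c_a^\top u$. The norms of $u(x)$, $c_j$ and $c_a$ are at most $H$. So are the absolute values of all forms and units.

We use the Frobenius inner product and norm on $\mathbb R^{r\times r}$. Define

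$$Z_x=u(x)u(x)^\top,\qquad \mathcal S=\{Z\text{ symmetric}: Z\succeq0,\ e^\top Ze=1,\ \operatorname{tr}Z\le H^2\}.$$

Then $Z_x\in\mathcal S$, and every $Z\in\mathcal S$ has $\|Z\|\le H^2$.

An ellipsoid $E\subset\mathbb R^{r\times r}$ with center $B_E$ is a set $\{B:\|B-B_E\|_E\le1\}$, where $\|\cdot\|_E^2$ is a positive definite quadratic form. Its *width* in direction $g$ is $w_E(g)=\max_{B\in E}\langle B-B_E,g\rangle$. For every matrix $C$,

$$|\langle C,g\rangle|\le\|C\|_E\,w_E(g).\tag{1}$$

We need three standard facts.

**Convex optimization** [GLS88, Section 4.3]. Given a concave quadratic function with rational coefficients, one can find in polynomial time a rational $Z\in\mathcal S$ whose value is within 1 of the maximum over $\mathcal S$. Within its affine hull, $\mathcal S$ contains a ball about the identity, so a nearly feasible solution can be made feasible by moving it slightly toward the identity.

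**Shallow cuts** [GLS88, Section 3.3]. Start with a ball of radius $R_0$ in $\mathbb R^{r\times r}$, and fix $0<\rho<1$. Given a rational $g\ne0$, one can in polynomial time *cut* the current rational ellipsoid $E$. This replaces it by a rational ellipsoid containing

$$\{B\in E:\langle B-B_E,g\rangle\le w_E(g)/s\}.$$

After $\mathrm{poly}(r,\log R_0,\log(1/\rho))$ cuts, the volume is less than that of a ball of radius $\rho$. Until then, the encoding length of $E$ is bounded by such a polynomial, whatever directions are used.

**Lattice reduction** [LLL82]. Given a rational positive definite quadratic form $|\cdot|^2$, one can find in polynomial time a *reduced* basis $p_1,\dots,p_r$ of $\mathbb Z^r$. It satisfies $|p_i|\le2^{(l-1)/2}|p_l^*|$ for $i\le l$, where the $p_l^*$ are its Gram–Schmidt vectors. If $p_l$ is the last basis vector used by a nonzero $v\in\mathbb Z^r$, then $|v|\ge|p_l^*|$. Consequently

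$$v\in\operatorname{span}\{p_i:|p_i|\le2^r|v|\}.\tag{2}$$

### 3.2 The Algorithm

The learner stores a subspace $U$ of symmetric matrices, initially $\{0\}$. It also stores ellipsoids $E_1,\dots,E_t$, each initially the ball of radius $2H^2M$ about $0$.

For each $j$, it computes a reduced basis of $\mathbb Z^r$ in the norm $p\mapsto\|pe^\top\|_{E_j}$. Let $P_j$ be the set of basis vectors of norm at most $1/(5s)$.

For a subspace $N\subseteq\mathbb R^r$, write

$$\mathcal A(N)=\{Z\in U: Zv=0\text{ for all }v\in N\}.$$

A vector $v\in N$ records the learner's belief that $v^\top u(x)=0$. Below, $[\cdot]$ rounds to the nearest integer.

**Predict**$(x)$

1. Let $N_0=\operatorname{span}\{e_i-x_ie:1\le i\le n\}$.
2. For $j=1,\dots,t$:
   - Find $Z_j\in\mathcal S$ that maximizes, to within 1, the function $\langle B_{E_j},Z\rangle-\Lambda\operatorname{dist}(Z,\mathcal A(N_{j-1}))^2$.
   - Let $N_j=N_{j-1}+\operatorname{span}\{p-[p^\top Z_je]\,e:\ p\in P_j\}$.
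3. For each output, with coordinate vector $c$, return the number $y$ such that $c-ye\in N_t$. If there is no unique such $y$, return 0.

Once $u(x)$ is revealed, call stage $j$ *wide* if $w_{E_j}(Z_j-Z_x)>2s$, and *narrow* otherwise.

**Update**$(x)$, run after a mistake

1. If $Z_x\notin U$, replace $U$ by the span of $U$ and $Z_x$.
2. Otherwise, let $j$ be the first wide stage, and cut $E_j$ with $g=Z_j-Z_x$.

We will see that a wide stage always exists after a mistake.

### 3.3 Analysis

For each unit, define two objectives that do not depend on $x$:

$$\begin{aligned}
&B_j^+=c_jc_{a_j}^\top, &&B_j^-=c_j(c_{a_j}-e)^\top &&\text{for a threshold unit},\\
&B_j^+=c_je^\top, &&B_j^-=0 &&\text{for a max or product unit}.
\end{aligned}$$

In both cases $\|B_j^\pm\|\le2H^2$, and

$$B_j^+-B_j^-=c_je^\top.\tag{3}$$

The first lemma says that, once the earlier units are known, $Z_x$ is nearly optimal for both objectives.

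LEMMA 3.2. *Let $x\in X'$, and let $U$ be spanned by matrices $Z_y$ with $y\in X'$. Suppose $N$ contains $N_0$ and the vectors $c_i-\phi_i(x)e$ for all $i<j$. Then for every $Z\in\mathcal S$,*

$$\langle MB_j^\pm,Z-Z_x\rangle\le1+\Lambda\operatorname{dist}(Z,\mathcal A(N))^2 .$$

PROOF. Drop the index $j$. Put $\alpha=a(x)$, $\beta=b(x)$ and $\tau=\operatorname{dist}(Z,\mathcal A(N))$. Since $0\in\mathcal A(N)$, we have $\tau\le H^2$, and so $\tau\le H\sqrt\tau$. The hypothesis on $N$ gives $c_a-\alpha e\in N$ and $c_b-\beta e\in N$.

Two kinds of matrices are orthogonal to $\mathcal A(N)$:

(i) any $Q$ with $u^\top Qu=0$ throughout $X'$, since such a $Q$ is orthogonal to $U$;

(ii) any $pv^\top$ or $vp^\top$ with $v\in N$ and $p\in\mathbb R^r$.

Every $Q$ orthogonal to $\mathcal A(N)$ satisfies $|\langle Q,Z\rangle|\le\|Q\|\tau$.

Let $m=c^\top Ze$. Since $Z\succeq0$ and $e^\top Ze=1$, we have $c^\top Zc\ge m^2$. We claim that

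$$\langle B^\pm,Z-Z_x\rangle\le6H^3\sqrt\tau.\tag{4}$$

This is trivial for an objective equal to $0$. We check the others.

*Threshold unit.* Since $\phi(\phi-1)=0$, the matrix $c(c-e)^\top$ is of kind (i). Thus $m^2-m\le2H^2\tau$, which puts $m$ within $2H\sqrt\tau$ of the interval $[0,1]$.

Let $\kappa\in\{0,1\}$. The matrix $c(c_a-\alpha e)^\top$ is of kind (ii), so

$$\langle c(c_a-\kappa e)^\top,Z\rangle\le(\alpha-\kappa)m+2H^2\tau .$$

Because $\alpha$ is an integer, $\alpha-\kappa\ge0$ when $\phi(x)=1$, and $\alpha-\kappa\le0$ when $\phi(x)=0$. Hence $\phi(x)$ maximizes $y\mapsto(\alpha-\kappa)y$ on $[0,1]$, and

$$(\alpha-\kappa)m\le(\alpha-\kappa)\phi(x)+4H^2\sqrt\tau .$$

The value of the objective at $Z_x$ is $(\alpha-\kappa)\phi(x)$, so (4) follows.

*Max unit.* Since $(\phi-a)(\phi-b)=0$, the matrix $(c-c_a)(c-c_b)^\top$ is of kind (i). It differs from $Q=(c-\alpha e)(c-\beta e)^\top$ by matrices of kind (ii). Therefore

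$$(m-\alpha)(m-\beta)\le\langle Q,Z\rangle\le4H^2\tau .$$

So $m\le\max(\alpha,\beta)+2H\sqrt\tau=\phi(x)+2H\sqrt\tau$, which gives (4).

*Product unit.* The matrix $ce^\top-c_ac_b^\top$ is of kind (i). It differs from $(c-\phi(x)e)e^\top$ by matrices of kind (ii). So $|m-\phi(x)|\le2H\tau$, which gives (4).

Finally, multiply (4) by $M$ and use $y\le1+y^4$. □

The learner will maintain the following invariant.

> **(I)** For each $j$, the ellipsoid $E_j$ contains $MB_j^+$, $MB_j^-$, and the ball of radius $1/(2H^2)$ about $0$.

LEMMA 3.3. *Suppose (I) holds, $x\in X'$, and stages $1,\dots,j$ are narrow on $x$. Then $N_j$ is orthogonal to $u(x)$ and contains $c_i-\phi_i(x)e$ for all $i\le j$.*

PROOF. We use induction on $j$. The case $j=0$ is immediate.

Let $p\in P_j$. Since stage $j$ is narrow, (1) gives

$$|p^\top Z_je-p^\top u(x)|=|\langle pe^\top,Z_j-Z_x\rangle|\le\frac{2s}{5s}<\frac12 .$$

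As $p^\top u(x)$ is an integer, rounding recovers it exactly. The vector added to $N_j$ is therefore $p-(p^\top u(x))e$, which is orthogonal to $u(x)$.

By (I) and (3), $Mc_je^\top$ is a difference of two points of $E_j$, so $\|Mc_je^\top\|_{E_j}\le2$. The integer vector $q_jc_j$ thus has norm at most $2H/M=2^{-r}/(5s)$ in the norm used to define $P_j$. By (2), $c_j\in\operatorname{span}P_j$.

The linear map $p\mapsto p-(p^\top u(x))e$ sends $P_j$ into $N_j$. It therefore sends $c_j$ into $N_j$, and the image of $c_j$ is $c_j-\phi_j(x)e$. □

LEMMA 3.4. *Suppose (I) holds and the learner makes a mistake on $x\in X'$. Then some stage is wide, and (I) still holds after the update.*

PROOF. Suppose all stages were narrow. By Lemma 3.3, $N_t$ would contain $c_i-\phi_i(x)e$ for each output $i$. It would not contain $e$, because $e^\top u(x)=1$. Step 3 of Predict would then return $f(x)$. So some stage is wide.

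Enlarging $U$ does not affect (I). Suppose instead that $Z_x\in U$, and let $j$ be the first wide stage. Put

$$g=Z_j-Z_x,\qquad \pi=\Lambda\operatorname{dist}(Z_j,\mathcal A(N_{j-1}))^2 .$$

By Lemma 3.3, $N_{j-1}$ is orthogonal to $u(x)$. Hence $Z_x\in\mathcal A(N_{j-1})$, and $Z_x$ pays no penalty at stage $j$. Since $Z_j$ is within 1 of optimal,

$$\langle B_{E_j},g\rangle\ge\pi-1 .$$

Lemma 3.3 also supplies the hypothesis of Lemma 3.2, so $\langle MB_j^\pm,g\rangle\le\pi+1$. Every $B$ in the small ball has $\langle B,g\rangle\le1\le\pi+1$, since $\|g\|\le2H^2$. Thus every point $B$ that (I) places in $E_j$ satisfies

$$\langle B-B_{E_j},g\rangle\le2<w_{E_j}(g)/s,$$

and survives the cut. □

PROOF OF THEOREM 3.1. Invariant (I) holds at the start, and by Lemma 3.4 it holds throughout. Each mistake enlarges $U$ or cuts an ellipsoid. The first happens at most $r^2$ times. Each $E_j$ starts with radius $2H^2M$ and always contains a ball of radius $1/(2H^2)$, so it is cut $\mathrm{poly}(r,t,L)$ times. This bounds the number of mistakes.

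For the running time, $U$ is spanned by at most $r^2$ of the integer matrices $Z_y$. The ellipsoids have polynomial encoding length, and hence so do the sets $P_j$. Each rounded value has absolute value at most $\|p\|H^2+1$. So the generators of $N_j$ have bit length bounded by one fixed polynomial, at every stage and on every input. The orthogonal projection onto $\mathcal A(N_j)$ is computed by rational linear algebra. Each stage therefore maximizes a concave quadratic of polynomial encoding length over $\mathcal S$. The test for a wide stage compares the rational number $w_{E_j}(g)^2$ with $4s^2$. □

## 4. LEARNING NETWORKS UNDER GENERAL DISTRIBUTIONS

### 4.1 From Similarity Queries to Mixed Values

As in [YBC13], we describe an example by its similarities to a few landmarks.

THEOREM 4.1. *Suppose a network with $t$ units and bit length $L$ is exposed by a kernel of rank at most $k$, whose values are integers of absolute value at most $2^L$. Then there is an online learner that uses $\mathrm{poly}(n,t,k,L)$ mistakes, queries, and time per round.*

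*Consequently, the network is PAC learnable under every distribution in time $\mathrm{poly}(n,t,k,L,1/\epsilon,\log(1/\delta))$, by a hypothesis that makes no queries.*

PROOF. Keep a list of landmarks $y_1,\dots,y_l$, initially empty, whose feature vectors are linearly independent. Let

$$X'=\{x\in X:\psi(x)\in\operatorname{span}(\psi(y_1),\dots,\psi(y_l))\},\qquad z(x)=(K(x,y_1),\dots,K(x,y_l)).$$

A vector in this span is a linear function of its inner products with the $\psi(y_i)$. So on $X'$, every unit is a linear function of $u(x)=(1,x,f(x),z(x))$. This vector has length $r\le1+n+t+k$.

Predict with the learner of Theorem 3.1. After a mistake on $x$, query $z(x)$ and $K(x,x)$. We have $x\in X'$ exactly when the Gram matrix of $y_1,\dots,y_l,x$ is singular. If it is, run Update. If it is not, add $x$ to the landmarks and restart the learner of Theorem 3.1.

There are at most $k$ restarts, with polynomially many mistakes before, between and after them. Each mistake costs at most $k+1$ queries. The conversion in Section 1.1 gives the PAC learner. □

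### 4.2 Positive Results

All results in this subsection hold under every distribution, with improper hypotheses. We omit the polynomial dependence on $1/\epsilon$ and $\log(1/\delta)$.

COROLLARY 4.2. *Threshold circuits on $\{0,1\}^n$ with $t$ gates, any depth and any real weights are learnable in time $\mathrm{poly}(n,t)$ from queries that count the hidden gates firing on both examples.*

PROOF. Each gate has at most $n+t$ Boolean inputs. It can therefore be written with integer weights of $O((n+t)\log(n+t))$ bits [Mur71]. This changes neither the gate values nor the kernel, and Theorem 4.1 applies. □

COROLLARY 4.3. *Unions of $t$ halfspaces on $\{0,1\}^n$ are learnable in time $\mathrm{poly}(n,t)$ from queries that count the halfspaces containing both of two positive examples. This includes $t$-term DNF with the numerical queries of [YBC13]. Intersections of $t$ halfspaces are likewise learnable from counts of the constraints that two negative examples both violate. For integer inputs and weights of $L$ bits, the time is $\mathrm{poly}(n,t,L)$.*

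PROOF. A union is a threshold circuit of depth two. Its activation kernel is zero whenever one of the examples is negative, so only positive pairs need to be queried. A conjunction of literals is a halfspace. For intersections, take complements. □

COROLLARY 4.4. *Networks of $t$ ReLU, max and threshold units of any depth, with $\ell$-bit fixed-point weights and inputs, are learnable from the activation kernel in time $\mathrm{poly}(n,t,\ell)$. The hypothesis returns the exact output with probability at least $1-\epsilon$.*

PROOF. Multiply the inputs by $2^\ell$, and multiply the forms of unit $j$ by $2^{\ell(j+1)}$. This scales each max unit by the same factor and leaves each threshold unit unchanged. In terms of the scaled quantities, all coefficients are integers and the bit length is polynomial. The original kernel, multiplied by $2^{2\ell(t+1)}$, is integral and exposes the scaled network. □

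The kernel itself can also be replaced by a function of the base features.

COROLLARY 4.5. *If $K$ in Theorem 4.1 is the activation kernel, one can learn in polynomial time a query-free function $\hat K$ with $P_{x,x'\sim D}(\hat K(x,x')\ne K(x,x'))\le2\epsilon$.*

PROOF. Each landmark similarity $K(\cdot,y_i)=\sum_{j\text{ hidden}}\phi_j(y_i)\phi_j(\cdot)$ is a linear unit. Treat these units as extra outputs. Make the queries on every training example, and also count $x\notin X'$ as a mistake. The mistake bound remains polynomial.

With probability at least $1-\epsilon$, a fresh $x$ then lies in $X'$ and $z(x)$ is predicted correctly. For two such points, $K(x,x')=z(x)^\top G^{-1}z(x')$, where $G$ is the Gram matrix of the landmarks. □

Sometimes the labels alone expose the network.

COROLLARY 4.6. *Let $f(x)=V\,\mathrm{ReLU}(Wx+b)$, where the inputs and all parameters are integers of bounded bit length and $V$ has full column rank. Then $f$ is learnable from noiseless examples $(x,f(x))$, with no queries, in time polynomial in the dimensions and the bit length.*

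PROOF. The outputs are linear units. A left inverse of $V$ expresses each hidden unit as a linear function of $f(x)$. Apply Theorem 3.1 with $u=(1,x,f(x))$. □

## 5. MORE GENERAL KERNELS

We now allow a kernel of any rank that represents the units only approximately. Inputs and weights may be real. The *depth* of a unit is one more than the largest depth of a unit it reads, with inputs at depth 0. In this section we count real arithmetic operations, and treat square roots and eigendecompositions as primitives.

THEOREM 5.1. *Consider a network of $t$ threshold units on $X\subseteq[-1,1]^n$, with depth $d$ and one output. Suppose the coefficients of each form $a_j$ have total absolute value at most $W$, and $|a_j(x)|\ge1$ on $X$. Put $A=(8tW^2)^d$.*

*Let $K$ have a feature map $\psi$ into any Hilbert space, and put $u(x)=(1,x,f(x),\psi(x))$. Suppose $\|u(x)\|\le R$ on $X$, and each unit has a vector $c_j$ with $\|c_j\|\le R$ and*

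$$|\langle c_j,u(x)\rangle-\phi_j(x)|\le\eta:=\frac1{64tA}\qquad\text{for all }x\in X.$$

*Then an online learner that knows $R$ makes $O(t^2A^4R^{16})$ mistakes. It queries $K$ only after mistakes, and its work per round is polynomial in $n$ and this bound.*

For constant $d$ and polynomial $W$ and $R$, this gives a polynomial-time PAC learner under every distribution. The required accuracy $\eta$ depends neither on $R$ nor on the dimension.

PROOF. Define $e$, $e_i$, $c_a$ and $Z_x$ as in Section 3, and take $c_j$ for the output unit to be its coordinate vector $c_{\rm out}$. Let $\mathcal S(x)$ be the set of finite-rank operators $Z\succeq0$ with

$$e^\top Ze=1,\qquad \operatorname{tr}Z\le2R^2,\qquad Z(e_i-x_ie)=0\ \text{ for all }i.$$

This set contains $Z_x$. A *score* is a pair $\theta=(B,P)$, where $P$ is a positive semidefinite operator on the space of matrices. Its value is the concave function

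$$S_\theta(Z)=\langle B,Z\rangle-\langle Z,PZ\rangle=\langle\theta,\Phi(Z)\rangle,\qquad\Phi(Z)=(Z,-Z\otimes Z).$$

*Step 1: a good score exists.* Let $Q_j=c_j(c_j-e)^\top$ and $\lambda_j=4(8tW^2)^{d-\operatorname{depth}(j)}$. Since $W\ge1$, we have $2W\sum_j\lambda_j\le A$. Define $\theta^*$ by

$$B^*=\sum_j\lambda_jc_jc_{a_j}^\top,\qquad P^*=4A^2\sum_jQ_j\otimes Q_j .$$

As $\|c_{a_j}\|\le WR$ and $\|Q_j\|\le2R^2$, we have $\|\theta^*\|\le17tA^2R^4$.

Fix $x$ and $Z\in\mathcal S(x)$, and abbreviate $\phi_j=\phi_j(x)$ and $\alpha_j=a_j(x)$. Put

$$\bar e=Z^{1/2}e,\qquad \xi_j=Z^{1/2}(c_j-\phi_je),\qquad \gamma_j=\|\xi_j\|^2,\qquad \mu_j=\langle\bar e,\xi_j\rangle .$$

The vector $\bar e$ has norm 1. Let $\rho_j=\langle Q_j,Z\rangle$ and $\rho=\max_j|\rho_j|$. Expanding $\gamma_j$ in the two cases $\phi_j=0$ and $\phi_j=1$ gives

$$\mu_j=(1-2\phi_j)(\gamma_j-\rho_j).$$

Hence $|\mu_j|\le\gamma_j+\rho$. Since $\alpha_j$ has sign $2\phi_j-1$ and $1\le|\alpha_j|\le W$, we also get $\alpha_j\mu_j\le-\gamma_j+W\rho$.

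Let $w_{ji}$ be the coefficient of unit $i$ in $a_j$. Let $\Gamma_j$ be the sum of $\gamma_i$ over the units of smaller depth than $j$. The constraints on $Z$ give $Z^{1/2}c_{a_j}=\alpha_j\bar e+\sum_iw_{ji}\xi_i$. Therefore

$$\begin{aligned}
c_j^\top Zc_{a_j}-\alpha_j\phi_j
&=\alpha_j\mu_j+\sum_iw_{ji}\big(\phi_j\mu_i+\langle\xi_j,\xi_i\rangle\big)\\
&\le-\gamma_j+2W\rho+W\Gamma_j+W\sqrt{\gamma_j\Gamma_j}\\
&\le-\gamma_j/2+2W^2\Gamma_j+2W\rho .
\end{aligned}$$

Multiply by $\lambda_j$ and sum over $j$. Each unit deeper than $i$ has weight at most $\lambda_i/(8tW^2)$. So the total coefficient of $\gamma_i$ is at most $-\lambda_i/2+\lambda_i/4\le-1$. With $F(x)=\sum_j\lambda_j\alpha_j\phi_j$, we obtain

$$S_{\theta^*}(Z)\le F(x)-\sum_j\gamma_j+A\rho-4A^2\rho^2\le F(x)-\gamma_{\rm out}+\tfrac1{16}.$$

At the true point, $|c_j^\top Z_xc_{a_j}-\alpha_j\phi_j|\le3W\eta$ and $|\langle Q_j,Z_x\rangle|\le2\eta$. Thus

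$$S_{\theta^*}(Z_x)\ge F(x)-\tfrac32A\eta-16tA^2\eta^2\ge F(x)-\tfrac1{16}.$$

Since $\gamma_{\rm out}\ge\mu_{\rm out}^2$, the last two displays give

$$S_{\theta^*}(Z_x)-S_{\theta^*}(Z)\ge\big(c_{\rm out}^\top Ze-f(x)\big)^2-\tfrac18.\tag{5}$$

*Step 2: learning a score.* Start with $\theta=0$. On input $x$, find $Z\in\mathcal S(x)$ that maximizes $S_\theta$ to within $1/16$. Predict 1 exactly when $c_{\rm out}^\top Ze\ge1/2$.

After a mistake, let $g=\Phi(Z_x)-\Phi(Z)$. Its norm is at most $G=12R^4$. The choice of $Z$ gives $\langle\theta,g\rangle\le1/16$, while (5) gives $\langle\theta^*,g\rangle\ge1/8$. Replace $\theta$ by $\theta+g/(16G^2)$. This lowers $\|\theta-\theta^*\|^2$ by at least $1/(256G^2)$.

Then set the negative eigenvalues of $P$ to zero. This is the projection onto a convex set containing $\theta^*$, so it does not increase the distance. The number of mistakes is therefore at most $256G^2\|\theta^*\|^2=O(t^2A^4R^{16})$.

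*Step 3: implementation.* Let $V$ be the span of the coordinate vectors for $(1,x,f)$ and the feature vectors of the past mistakes. Queries among those examples give orthonormal coordinates for $V$. By induction, $B$ lies in $V\otimes V$, and $P$ is supported on $V\otimes V$.

Let $\Pi$ be the projection onto $V$. If $Z\in\mathcal S(x)$, then $\Pi Z\Pi\in\mathcal S(x)$, and the two have the same score. So the optimization can be carried out over $V$, without knowing $\psi(x)$. After the rows and columns fixed by $x$ are eliminated, the feasible set is a spectrahedron of the same form as $\mathcal S$, with a known interior point. Finally $\|\theta\|\le2\|\theta^*\|$ throughout, so each optimization takes polynomially many operations. □

Some accuracy requirement is needed. Even with no kernel, each first-layer unit is within $1/2-1/(2W)$ of the affine function $1/2+a_j(x)/(2W)$. A version of Theorem 5.1 with $\eta$ that large would learn intersections of halfspaces with polynomial weights from labels alone, which is hard under the assumptions of [KS09].

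## 6. OPEN QUESTIONS

- Does Theorem 5.1 hold for a small constant $\eta$? Can its dependence on the depth be made polynomial?
- Can a union of $t$ halfspaces be learned from numerical queries by a hypothesis that is itself a union of polynomially many halfspaces? Theorem 2.1 does not rule this out.
- The first question of [YBC13] is not addressed here. Is every polynomial-size DNF learnable in polynomial time under the uniform distribution from pairwise boolean queries?
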